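# The Number of Indices Needed in Separably-infinite Programs with Smooth, Positively Curved Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the dimension of the index set of a linear semi-infinite system can be lowered by adding finitely many variables. Let $K\subset R^{d+1}$ be a convex body with positively curved boundary of class $C^r$, $r>2$. If $k>sd/r$, then $K$ is exactly the projection of the bounded solution set of a strictly feasible system with index set $[0,1]^k$ and coefficients of class $C^s$. The number of added variables is bounded in terms of $d,k,r,s$. If $k<sd/r$, most such bodies, in the sense of category, have no such description. The case $k=sd/r$ is left open. In particular, a separably-infinite program with closed moment cones, whose two constraint sets are positively curved $C^\infty$ bodies, is equivalent to one indexed by two intervals, with coefficients of any prescribed finite smoothness.

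**Key Words:** Semi-infinite Programming, Separably-infinite Programming, Index Set, Moment Cone, Extended Formulation, Metric Entropy.

## 1. Introduction

The separably-infinite programs of Charnes, Gribik and Kortanek [3], [4] have constraints indexed by a set $S\subset R^k$ and variables indexed by a set $Q\subset R^l$. The numerical approach outlined in [3] discretizes the index sets and then solves a nonlinear system for the contact points. The first step grows exponentially with $k$ and $l$, and the second requires differentiable coefficients. We ask whether $k$ and $l$ belong to the problem or only to its formulation.

Without new variables, a strictly feasible description of a smooth body in $R^{d+1}$ with $C^1$ coefficients needs $d$ indices, since the constraint normals must cover a sphere. With new variables the answer changes. For positively curved bodies of class $C^r$, $r>2$, and coefficients of class $C^s$, we show that $k$ indices always suffice if $k>sd/r$ and in general do not if $k<sd/r$. Thus one index suffices for every positively curved $C^\infty$ body, for each finite $s$.

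The closest earlier results concern semialgebraic bodies. Helton and Nie [6] gave semidefinite descriptions of those that are smooth and positively curved. Scheiderer [9] showed that second-order cones suffice, and these reduce to one-parameter families of linear inequalities. Such descriptions produce only semialgebraic sets. Ben-Tal and Nemirovski [2] use added variables to shorten approximate descriptions, but their number of variables grows with the accuracy.

The ratio $sd/r$ is familiar from Hilbert's thirteenth problem. Vitushkin proved that, when $d/r>k/s$, some $C^r$ function of $d$ variables is not a superposition of $C^s$ functions of $k$ variables; see [10]. Our negative result adapts the entropy proof of that theorem [8]. The main work here is the converse for semi-infinite systems.

We use the factorization principle of Yannakakis [13] and Gouveia, Parrilo and Thomas [5]. We also adapt devices of Whitney [11], [12], Kolmogorov [7], Assouad [1] and Scheiderer [9], as indicated where they occur.

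## 2. Expansions of a Semi-infinite System

In the dual pair of [3], the functions $\eta$ and $\lambda$ are non-negative and finitely supported.

**Program P:** Minimize $c^Tx-\sum_{q\in Q}v_{m+1}(q)\eta(q)$ subject to
$$u(t)^Tx\ge u_{n+1}(t)\quad\text{for all }t\in S \tag{1}$$
and $Ax+\sum_{q\in Q}v(q)\eta(q)=b$. //

**Program D:** Maximize $\sum_{t\in S}u_{n+1}(t)\lambda(t)-b^Ty$ subject to
$$v(q)^Ty\ge v_{m+1}(q)\quad\text{for all }q\in Q \tag{2}$$
and $\sum_{t\in S}u(t)\lambda(t)-A^Ty=c$. //

Let $K_S$ and $K_Q$ be the solution sets of (1) and (2). The moment cone of (1) is generated by $(0,1)$ and the vectors $(u(t),-u_{n+1}(t))$. For positive integers $k,s$, call system (1) *regular of type* $(k,s)$ if the following hold.

(R1) $S=[0,1]^k$, and the coefficients are of class $C^s$ on $R^k$.

(R2) The solution set is bounded.

(R3) Some point satisfies every inequality strictly.

The moment cone is then closed, because its generators form a compact subset of an open half-space. An *expansion of type* $(k,s)$ of $K\subset R^{d+1}$ is a regular system of that type, in variables $(x,z)$, whose solution set projects onto $K$.

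A $C^r_+$ *body* is a compact convex set with interior whose boundary is of class $C^r$ and has positive definite second fundamental form. For non-integer $r$, $C^r$ denotes the Hölder class.

**Remark 1:** Without (R3) the question is trivial. A closed convex set is given by countably many inequalities. Multiplying them by sufficiently small bumps on disjoint intervals gives a $C^\infty$ system on $[0,1]$.

Finitely many $C^s$ maps $\Gamma_j$ can be *joined* into one, whose image on $[0,1]^k$ contains their images and lies in the convex hull of their union. Take
$$\Gamma(t)=\sum_j\psi_j(t_1)\,\Gamma_j(\chi_j(t_1),t_2,\dots,t_k).$$
Here $(\psi_j)$ is a smooth partition of unity, and the smooth function $\chi_j:R\to[0,1]$ maps a subinterval of $[0,1]$ on which $\psi_j=1$ onto $[0,1]$.

A *kernel* is a function $\lambda(x)^T\mu(y)$, where $\lambda$ and $\mu$ are bounded functions with values in a finite-dimensional space. No continuity is required. We call $\mu$ the *right factor*. A kernel is *elementary* if it has the form
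$$w(y)\,\lambda(x)^T\Gamma(t(y)),$$
where $w\ge0$ is bounded, $t(y)\in[0,1]^k$, and $\Gamma$ is of class $C^s$ on $R^k$, and if
$$\text{for each }t\in[0,1]^k,\quad x\mapsto\lambda(x)^T\Gamma(t)\ \text{ is non-negative and not identically zero.} \tag{3}$$
Joining preserves (3).

For a $C^r_+$ body $K$ with outer unit normal $\nu(y)$, define
$$e(x,y)=\nu(y)^T(y-x),\qquad x,y\in\partial K.$$

**Lemma 1:** If $e=\sum_i w_i(y)\lambda_i(x)^T\Gamma_i(t_i(y))$ is a finite sum of elementary kernels, then $K$ has an expansion of type $(k,s)$. The number of added variables is at most the total length of the vectors $\lambda_i$.

**Proof:** Consider the affine space of all $(x,\Lambda_1,\Lambda_2,\dots)$ that satisfy
$$\nu(y)^T(y-x)=\sum_iw_i(y)\Lambda_i^T\Gamma_i(t_i(y))\quad\text{for all }y\in\partial K.$$
On it impose $\Lambda_i^T\Gamma_i(t)\ge0$ for all $i$ and $t$. Also impose coordinate bounds on the $\Lambda_i$ that all the values $\lambda_i(x)$ satisfy strictly.

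Every solution has $x\in K$. Every $x\in\partial K$ gives a solution with $\Lambda_i=\lambda_i(x)$. By convexity the projection is $K$.

By (3) and compactness, the average of finitely many of these boundary solutions satisfies all the inequalities strictly. The affine space projects onto $R^{d+1}$, so it has coordinates $(x,z)$. Write the inequalities in these coordinates and join them. //

## 3. Kernels of Small Dimension

The *dimension* of a bounded set will mean its upper box dimension. This is the infimum of the $\kappa$ for which $O(h^{-\kappa})$ balls of radius $h$ cover the set.

A kernel has dimension at most $\kappa$ if it has a right factor whose range has dimension at most $\kappa$. The dimension of a sum or product of kernels is at most the sum of their dimensions. A right factor common to several of them is counted only once.

The next lemma uses a map that is flat on a Cantor set, as in [12].

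**Lemma 2:** If $V$ has dimension less than $k/s$, there is a $C^s$ map $\Gamma$ from $R^k$ into the closed convex hull of $V$ with $V\subset\Gamma([0,1]^k)$.

**Proof:** Choose $\kappa$ between $\dim V$ and $k/s$. For each $j\ge0$, number consecutively the dyadic cubes of side $2^{-j}$ that meet $V$, in an order compatible with that of their parents. Let $N_j(v)$ be the number of the cube containing $v$. Put $\tau(v)=c\sum_j2^{-\kappa j}N_j(v)$, with $c>0$ so small that $\tau<1$. Points in different cubes of side $2^{-j}$ have values at least $c2^{-\kappa j}$ apart. Hence
$$|v-v'|\le C|\tau(v)-\tau(v')|^{1/\kappa}.$$

Expand $\tau(v)$ in base $B^k$ and regard its digits as vectors $a_j\in\{0,\dots,B-1\}^k$. Put $t(v)=\sum_{j\ge1}2a_j(2B)^{-j}$. If two expansions first differ in place $j$, the values of $\tau$ differ by at most $B^{-k(j-1)}$, and those of $t$ by at least $(2B)^{-j}$. Thus
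$$|v-v'|\le C'|t(v)-t(v')|^{\alpha},\qquad \alpha=\frac{k\log B}{\kappa\log 2B},$$
and $\alpha>s$ for large $B$.

The map $t(v)\mapsto v$ extends to the closure of its domain. With all derivatives prescribed to be zero, it satisfies Whitney's $C^s$ compatibility conditions. Whitney's extension [11] is then of class $C^s$. It averages the given values by a partition of unity, so it stays in their convex hull. //

For the rest of this section $X=[0,1)^d$, the points $x,y$ lie in $X$, and $\Delta=\max_l|x_l-y_l|$. Distances are in the maximum norm, while $\|\cdot\|$ is Euclidean. "Near the diagonal" means for $\Delta\le\Delta_0$, with some $\Delta_0>0$.

Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,k,s,r$ and the auxiliary exponents. They never depend on $x$, $y$, the level $i$ introduced below, or the function $g$ of Lemma 7. The same holds for $\Delta_0$, for the number of terms in each finite sum, and for the lengths and suprema of the factors of each kernel.

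Let $\mathcal G$ be the convex cone of kernels $H$ such that $H+C\|x-y\|^2$ is a finite sum of elementary kernels for some $C$. Part (a) below follows an idea of [9, Lemma 3.12].

**Lemma 3:** The cone $\mathcal G$ contains

(a) $(x_j-y_j)(x_l-y_l)H$ for every kernel $H$;

(b) every kernel of dimension less than $k/s$ that is non-negative near the diagonal.

**Proof:** (a) By polarization and scaling, it suffices to treat $\ell(x-y)^2a(x)b(y)$, with $\ell\ne0$ linear and $|a|,|b|\le1$. We have
$$4+ab=\tfrac12(2+a)(2+b)+\tfrac12(2-a)(2-b).$$
Each term, multiplied by $\ell(x-y)^2$, is elementary, with $\Gamma$ an arc of the parabola $(1,p,p^2)$. For large $C$, the form $C\|x-y\|^2-4\ell(x-y)^2$ is a sum of $d$ squares of linear forms, and these are also elementary.

(b) Let $H$ be such a kernel. Divide $[0,1)$ into equal intervals of length $h\le\min(\Delta_0/2,1/10)$. Let $E_l(x,y)$ be $0$ if $x_l,y_l$ lie in the same or adjacent intervals, and $1$ otherwise. Put $E=\sum_lE_l$, a kernel of dimension zero. For large $C$ we have $H+CE\ge E$ everywhere.

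Write $H+CE=\lambda(x)^T\mu(y)$ and apply Lemma 2 to the range of $\mu$. For $x^1=0$ and $x^2=(\frac12,\dots,\frac12)$,
$$(\lambda(x^1)+\lambda(x^2))^T\mu(y)\ge1\quad\text{for all }y.$$
This inequality and non-negativity pass to the closed convex hull, which gives (3). So $H+CE$ is elementary.

Finally,
$$2h^{-2}(x_l-y_l)^2-E_l\ge h^{-2}(x_l-y_l)^2,$$
and the left side has a right factor lying on finitely many parabolic arcs. Joining the arcs shows that it is elementary. Hence $-E\in\mathcal G$, and so $H\in\mathcal G$. //

We next fix a system of scales. Given $0<\varepsilon<1/2$, let $\rho_0=1$, and let $\rho_{i+1}$ be the largest power of $2$ not exceeding $\rho_i^{1+\varepsilon}/4$. Choose an integer $M$ with $(1+\varepsilon)^M\ge1/\varepsilon$. Then
$$\rho_{i-1}\lesssim\rho_i^{1-\varepsilon},\qquad \rho_{i-M}\ge\rho_i^{\varepsilon},\qquad C^i\lesssim\rho_i^{-\beta}\ \text{ for any fixed }C,\beta>0. \tag{4}$$
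Congruences are modulo $M$.

Put $[x]_0=0$. For $i\ge1$ let $[x]_i$ be the nearest point of $\rho_iZ^d$, with ties rounded up. We use the following terms.

- The *cells* of level $i$ are the sets on which $[x]_i$ is constant.
- The *cuts* of level $i\ge1$ are the hyperplanes on which a coordinate is an odd multiple of $\rho_i/2$. Different levels have no cut in common.
- The *walls* of level $i$ are the cuts of levels $i$ and $i-1$.
- The *boxes* of level $i$ are the sets on which both $[x]_i$ and $[x]_{i-1}$ are constant.

We shall use one counting rule repeatedly. Suppose $|u_i(y)|\lesssim\rho_i^\eta$ with $\eta>0$, and the tuple $(u_j)_{j\le i}$ takes $O(\rho_i^{-\beta})$ values. Then
$$\text{the range of }\textstyle\sum_iu_i\text{ has dimension at most }\beta/\eta. \tag{5}$$
Indeed, to accuracy $O(h)$ only the terms with $\rho_i^\eta\ge h$ matter.

Two cases follow from (4). If $u_i=0$ outside one residue class and each $u_i$ takes $O(\rho_i^{-\beta})$ values, the tuple takes $O(\rho_i^{-3\beta})$ values. If each $u_i$ takes a bounded number of values, every $\beta>0$ may be used in (5).

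The following lemma replaces a series over all levels by a single kernel. The left factor stores infinitely many numbers in finitely many coordinates, and the right factor reads them. The reuse of coordinates across scales is akin to [1].

**Lemma 4:** Let the vector functions $b_i$, of fixed length, be constant on boxes of level $i$. Suppose $|b_i|\lesssim\rho_i^\eta$ with $\eta>0$, and $(b_j)_{j\le i}$ takes $O(\rho_i^{-\beta})$ values. Suppose also
$$|\varphi_i|\lesssim1,\qquad|\varphi_i(x)-\varphi_i(x')|\lesssim(|x-x'|/\rho_i)^{1/2}. \tag{6}$$
Then for any $\kappa>\beta/\eta$ and $\sigma\ge1$ there is a kernel of dimension at most $\kappa$ equal to
$$\sum_{i\ge1}\varphi_i(x)^T\big(b_i(x)-b_i(y)\big)+O(\Delta^\sigma). \tag{7}$$
For finitely many such series with the same $b_i$, the kernels can be given a common right factor of dimension at most $\kappa$.

**Proof:** For small $\gamma>0$ and scalar $b_i$, we construct a kernel
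$$\lambda(x)^T(u(x)-u(y)),\qquad u=\sum_ib_iv_i,$$
where $|v_i|\lesssim\rho_i^{-\gamma}$ and $v_i$ takes $O(\rho_i^{-\gamma})$ values. The tuple $(v_j)_{j\le i}$ then takes $O(\rho_i^{-3\gamma/\varepsilon})$ values. If $N$ scalar series are treated together, (5) bounds the common dimension by $(\beta+3N\gamma/\varepsilon)/(\eta-\gamma)$. This is less than $\kappa$ for small $\gamma$.

Put $\theta=\gamma/d$ and $\theta'=\theta/(4\sigma)$. Take $\gamma<1$ so small that $\sigma\theta\le\eta-\gamma$. Treat the residue classes of levels modulo a large integer separately, using separate coordinates for each class. We may therefore assume that
$$\rho_j^{\theta'}\le\rho_i\quad\text{for any two levels }i<j\text{ in use.} \tag{8}$$

*Labels.* Group the cells of level $i$ into congruent cubical *blocks* of side between $\rho_i^\theta$ and $2\rho_i^\theta$. Keep the blocks $T$ that meet $X$, and choose $x_T\in T\cap X$. Let $T^*$ be the concentric cube with three times the side. Its faces lie in walls of level $i$.

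Say that a block $T$ of level $j$ *conflicts* with another block $T'$ of level $i\le j$ if $T^*$ meets $T'^*$ and a wall of level $i$ passes within $\rho_j^{\theta'}$ of $T^*$.

The number of such $T'$ is bounded. If $j^-$ is the preceding level in use, all earlier walls lie at multiples of $\rho_{j^-}/2$. By (8), only $O(1)$ of these hyperplanes pass so close to $T^*$. Each is a wall of at most two levels. Each level, including $j$, supplies $O(1)$ blocks $T'$.

Proceeding in order of level, we can thus assign boundedly many labels so that conflicting blocks have different labels. If two blocks have the same label and their enlarged cubes meet, then their levels differ and the smaller enlarged cube lies inside the larger.

*Storage.* Fix a label $c$ and a point $x$. Let $T_1,T_2,\dots$, of levels $i_1<i_2<\cdots$, be the blocks with label $c$ and $x\in T^*$. Put $x^l=x_{T_{l+1}}$ if $T_{l+1}$ exists, and $x^l=x$ otherwise. Define
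$$\lambda_c(x)=\sum_l\rho_{i_l}^\gamma\varphi_{i_l}(x^l),\qquad\lambda_0(x)=1.$$
If $T=T_n$, the sum $m_T$ of the terms with $l<n$ depends only on $T$. For $y$ in a block $T$ of level $i$ and label $c$, let $v_i(y)$ be the vector representing the linear form
$$\lambda\mapsto\rho_i^{-\gamma}(\lambda_c-m_T\lambda_0).$$
This $v_i$ has the stated size and number of values.

*Reading.* Let $y\in T$ and $x\in T^*$. If $T$ is last in the chain of $x$, then $\lambda(x)^Tv_i(y)=\varphi_i(x)$. Otherwise let $j$ be the level of its successor. By (6) and (8),
$$|\lambda(x)^Tv_i(y)-\varphi_i(x)|\lesssim(\rho_j^\theta/\rho_i)^{1/2}+(\rho_j/\rho_i)^\gamma\lesssim\rho_j^{\theta/4}=(\rho_j^{\theta'})^\sigma.$$
The successor does not conflict with $T$. Hence, in both cases,
$$|\lambda(x)^Tv_i(y)-\varphi_i(x)|\lesssim\operatorname{dist}(x,\text{walls of level }i)^\sigma. \tag{9}$$

Now compare the $i$-th term of the kernel with the $i$-th term of (7). If $x$ and $y$ lie in the same box, both vanish. If they do not, and $\Delta<\rho_i^\theta$, then a wall passes within $\Delta$ of $x$. Estimate (9) applies to both $v_i(x)$ and $v_i(y)$, so the difference is $O(\rho_i^\eta\Delta^\sigma)$. The levels with $\rho_i^\theta\le\Delta$ contribute $O(\sum\rho_i^{\eta-\gamma})=O(\Delta^\sigma)$ in all. //

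We now obtain a positive kernel of small dimension from a multiple of $(x-y)^2$.

**Lemma 5:** Let $d=1$, $\sigma>2$ and $\kappa>1/\sigma$. There are kernels $F,W,H_1,\dots,H_N$ such that
$$F=(x-y)^2W-\sum_jH_j.$$
The kernels $F$ and $H_j$ have dimension at most $\kappa$. Near the diagonal, $F\ge\Delta^\sigma$ and $H_j\ge0$.

**Proof:** Fix an integer $p\ge\sigma+12$. For small $\delta>0$ put
$$\tau=\sigma-\delta,\qquad\omega=\sigma-2-2\delta>0,\qquad\beta=3\delta/\omega.$$
Choose $\varepsilon\le\delta$ with $\tau(1+\varepsilon)^2+2p\varepsilon<\sigma$.

*Step 1: Splitting $x-y$.* For $i\ge1$ let $b_i(y)=\frac12\rho_i(-1)^{[y]_i/\rho_i}$. Let $\varphi_i$ equal $(-1)^{n+1}$ within $\rho_i/4$ of $(n+\frac12)\rho_i$ for each integer $n$, and be linear in between. Put $S_0=x-y$ and
$$S_i=(x-[x]_i)-(y-[y]_i)+\varphi_i(x)\big(b_i(x)-b_i(y)\big).$$
Then $|S_i|\lesssim\rho_i$ always, and $S_i=x-y$ when $\Delta\le\rho_i/4$.

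Lemma 4 gives kernels $C_a$, of dimension at most $\varepsilon/2$, equal to $\sum_{i\equiv a}\varphi_i(x)(b_i(x)-b_i(y))+O(\Delta^2)$. Put $e_i(x)=[x]_{i+1}-[x]_i$, which takes $O(\rho_i^{-\varepsilon})$ values. Define
$$D_a=\sum_{i\equiv a}\big(e_i(x)-e_i(y)\big)+C_a-C_{a+1}=\sum_{i\equiv a}(S_i-S_{i+1})+O(\Delta^2).$$
By (5), $D_a$ has dimension at most $4\varepsilon$. Also $\sum_aD_a=x-y$ exactly. If $\rho_{j+1}<4\Delta\le\rho_j$, then
$$D_a=O(\Delta)\ \text{ for all }a,\qquad D_a=O(\Delta^{1+\varepsilon})\ \text{ unless }a\equiv j\text{ or }j+1. \tag{10}$$

*Step 2: The kernel $F$.* For $i\ge2$ put
$$N_i(x,y)=\cos\frac{\pi(x-[x]_i)}{2\rho_{i-2}}-\cos\frac{\pi(x-[y]_i)}{2\rho_{i-2}}.$$
The period is a multiple of $\rho_i$ and $[x]_i$ is a nearest lattice point, so $N_i\ge0$. Since $|x-[y]_i|\le|x-[x]_i|+2\Delta$, we have $N_i\lesssim\min(1,\Delta/\rho_i)$. If $\rho_{i-1}\le\Delta<\rho_{i-2}$, then
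$$N_i\gtrsim(\rho_{i-1}/\rho_{i-2})^2\gtrsim\Delta^{2\varepsilon},\qquad\rho_i\gtrsim\Delta^{(1+\varepsilon)^2}. \tag{11}$$

Expand the second cosine by the addition formula and use $N_i(x,x)=0$. This writes $N_i^p$ in the form of a term of (7), with (6) satisfied. Its factor in $y$ is bounded and depends only on $[y]_i$ modulo $4\rho_{i-2}$, so it takes $O(\rho_i^{-2\varepsilon})$ values. These factors, for all levels up to $i$, jointly take $O(\rho_i^{-1})$ values. Lemma 4 therefore gives kernels
$$F_a=\sum_{i\equiv a}\rho_i^\tau N_i^p+O(\Delta^{\sigma+1}),\qquad W_a=\sum_{i\equiv a}\rho_i^\omega N_i^p+O(\Delta^{\sigma+1}). \tag{12}$$
The $F_a$ have a common right factor of dimension at most $1/\tau+\delta$. Each $W_a$ has dimension at most $7\varepsilon/\omega$.

Put $F=\sum_aF_a$. By (11) and the choice of $\varepsilon$, $F\ge\Delta^\sigma$ near the diagonal.

*Step 3: Comparison.* Call level $i$ *active* if $\Delta^{1+\beta}<\rho_i<\Delta^{1-\delta/4}$. Let $F_a^\circ$ and $W_a^\circ$ be the sums in (12) restricted to active levels. They are non-negative. Summing the upper bound for $N_i$ over the other levels gives
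$$F_a=F_a^\circ+O(\Delta^{\sigma+\delta}),\qquad\Delta^2W_a=\Delta^2W_a^\circ+O(\Delta^{\sigma+\delta}). \tag{13}$$
Since $\tau-\omega=2+\delta$, we also have
$$F_a^\circ\le\Delta^{(2+\delta)(1-\delta/4)}W_a^\circ=o(\Delta^2)\,W_a^\circ. \tag{14}$$

The numbers $\log(1/\rho_i)$ grow by a factor of at least $1+\varepsilon$ at each step. So for small $\Delta$, every active level is within $L$ of both $j$ and $j+1$ in (10), where $L$ is an absolute multiple of $(\beta+\delta)/\varepsilon$.

Call a class $b$ *close* to $a$ if it is within $L$ of $a$ modulo $M$. Let $E_a$ be the sum of the $D_b$ with $b$ close to $a$. If class $a$ contains an active level, (10) gives
$$E_a=(1+o(1))(x-y),\qquad D_b=o(\Delta)\ \text{ for }b\text{ not close to }a. \tag{15}$$

Let $\sum'$ run over the $n_a\le M^2$ ordered pairs $(b,c)$ that are not both close to $a$. Then
$$(x-y)^2W_a-F_a=\Big[\Big(1-\frac{n_a}{2M^2}\Big)E_a^2W_a-F_a\Big]+{\sum}'\Big[\Big(D_bD_c+\frac{E_a^2}{2M^2}\Big)W_a\Big].$$
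Replacing $F_a,W_a$ by $F_a^\circ,W_a^\circ$ changes each bracket by $O(\Delta^{\sigma+\delta})$, by (10) and (13). After this replacement, each bracket is zero if class $a$ has no active level. Otherwise it is non-negative for small $\Delta$, by (14) and (15).

List the original brackets, for all $a$, as $H_1',\dots,H_N'$. Put
$$H_j=2H_j'+F/N,\qquad W=2\sum_aW_a.$$
The required identity holds, and $H_j\ge0$ near the diagonal. The dimensions of $F$ and $H_j$ are at most
$$1/\tau+\delta+4\varepsilon(2L+3)+7\varepsilon/\omega,$$
which tends to $1/\sigma$ as $\delta\to0$. //

The next functions are modeled on the inner functions of Kolmogorov's superposition theorem [7].

**Lemma 6:** The points $\xi\in\rho_iZ\cap[0,1]$ can be assigned, at each level $i$, types in $\{0,1\}^M$ so that the following holds. For each residue class and each type there are bounded maps $z$ and $z^{(i)}$ from $[0,1]$ to $R^M$, with $i$ in the class, such that

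(a) the coordinates of each map add up to the identity;

(b) $|z(x)-z(x')|\lesssim|x-x'|^{1-\varepsilon}$ and $|z-z^{(i)}|\lesssim\rho_i^{1-\varepsilon}$;

(c) each coordinate of $z^{(i)}$ takes $O(\rho_i^{-2\varepsilon})$ values at the points of level $i$ of that type.

**Proof:** Let $\pi_j^0$ equal $n\rho_j$ within $\rho_j/4$ of $n\rho_j$ for each integer $n$, and be linear in between. Define $\pi_j^1$ in the same way with $n+\frac12$ in place of $n$. Both have Lipschitz constant $2$ and lie within $\rho_j/4$ of the identity. At every point, at least one of them has its value in $\frac12\rho_jZ$.

For $i\ge M$, give $\xi$ a type $(\tau_0,\dots,\tau_{M-1})$ such that
$$\pi_{i-M+l}^{\tau_l}(\xi)\in\tfrac12\rho_{i-M+l}Z\quad\text{for all }l.$$
For $i<M$ assign types arbitrarily, and put $z^{(i)}(x)=(x,0,\dots,0)$.

Fix a type. For $i\ge M$ write $p_l=\pi_{i-M+l}^{\tau_l}$ for $l<M$, and let $p_M$ be the identity. Define on $R$
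$$z_l^{(i)}=z_l^{(i-M)}\circ p_0+p_l-p_{l-1},\qquad l=1,\dots,M.$$
Property (a) follows by induction. The Lipschitz constant of $z^{(i)}$ is $O(2^i)$, so $|z^{(i+M)}-z^{(i)}|\lesssim2^i\rho_i$. By (4), the limit $z$ along the class exists and $|z-z^{(i)}|\lesssim\rho_i^{1-\varepsilon}$.

If $\rho_i\le|x-x'|<\rho_{i-M}$, then
$$|z(x)-z(x')|\lesssim\rho_{i-M}^{-\varepsilon}|x-x'|+\rho_i^{1-\varepsilon}\lesssim|x-x'|^{1-\varepsilon}.$$
Boundedness covers the remaining distances, which proves (b).

At points of the given type, $p_0$ takes $O(1/\rho_{i-M})=O(\rho_i^{-\varepsilon})$ values. Each difference $p_l-p_{l-1}$ also takes $O(\rho_i^{-\varepsilon})$ values. This proves (c). //

**Lemma 7:** Let $r>2$ be a non-integer, $m=\lfloor r\rfloor$, $\sigma<r$ and $\kappa>0$. Let $g$ lie in the unit ball of $C^r([0,1]^d)$, and let $T_yg$ be its Taylor polynomial of degree $m$ at $y$. Then $g(x)-T_yg(x)$ is a finite sum of kernels, each of dimension at most $\kappa$ and each $O(\Delta^\sigma)$.

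**Proof:** Take $\varepsilon$ so small that $\sigma'=r(1-\varepsilon)\ge\sigma$ and $18r\varepsilon/(r-m)\le\kappa/2$.

*Step 1: Rounding.* We use rounded Taylor polynomials, as in [8]. Let $q_i$ be the largest power of $2$ not exceeding $\rho_i^{r-m}$. Obtain $P_i(y;x)$ from $T_{[y]_i}g(x)$ by rounding the coefficient of $(x-[y]_i)^\alpha$ to a nearest multiple of $q_i\rho_i^{m-|\alpha|}$. For $i\ge1$ write
$$Q_i(y;x)=P_i(y;x)-P_{i-1}(y;x)=\sum_{|\alpha|\le m}c_{i\alpha}(y)(x-[y]_i)^\alpha.$$
This polynomial depends only on the box of $y$. By Taylor's theorem, $|c_{i\alpha}|\lesssim\rho_{i-1}^{r-|\alpha|}$.

Since $[y]_i-[y]_{i-1}\in\rho_iZ^d$, the coefficient $c_{i\alpha}$ is again a multiple of $q_i\rho_i^{m-|\alpha|}$. It therefore takes $O(\rho_i^{-r\varepsilon})$ values. As $P_0$ does not depend on $y$, and $P_i(y;\cdot)\to T_yg$,
$$g(x)-T_yg(x)=\sum_{i\ge1}\big[Q_i(x;x)-Q_i(y;x)\big]. \tag{16}$$

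*Step 2: Splitting.* Separate the terms of $Q_i(y;x)$ according to $\alpha$, the residue of $i$, and the types of the $d$ coordinates of $[y]_i$. With the corresponding maps of Lemma 6, replace each factor $x_j-[y_j]_i$ by
$$\sum_{l=1}^M\big(z_l(x_j)-z_l^{(i)}([y_j]_i)\big),$$
and multiply out.

This gives $Q_i=\sum_\nu Q_i^\nu$, where $\nu$ runs over a fixed set of $N$ indices. The term $Q_i^\nu(y;x)$ is zero unless the residue and types are those specified by $\nu$. In that case it is $c_{i\alpha}(y)$ times $|\alpha|$ of the displayed differences. By (4) and Lemma 6(b),
$$|Q_i^\nu(y;x)|\lesssim\rho_i^{(r-|\alpha|)(1-\varepsilon)}(\Delta+\rho_i)^{|\alpha|(1-\varepsilon)}. \tag{17}$$

Regard $Q_i^\nu(y;x)$ as a polynomial in the numbers $z_l(x_j)$. Its coefficient vector is $O(\rho_i^{(r-m)/2})$ and takes $O(\rho_i^{-3r\varepsilon})$ values. Hence
$$R_\nu=\sum_i\big[Q_i^\nu(x;x)-Q_i^\nu(y;x)\big]$$
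is a kernel, and by (5) its dimension is at most $\kappa/2$. By (17), the levels with $\rho_i<\Delta$ contribute $O(\Delta^{\sigma'})$ to $R_\nu$.

*Step 3: Removing the jumps.* Color the boxes of each level $i$ with a bounded number of colors, so that boxes of one color are at least $5\rho_i$ apart. Let $\psi_B$ be a cutoff with Lipschitz constant $1/\rho_i$, equal to $1$ within $\rho_i$ of the box $B$ and to $0$ beyond $2\rho_i$. For each color $c$, with $B$ running over the boxes of that color that meet $X$, put
$$b_{ic}(y)=\rho_i^{\sigma'}\sum_B1_B(y),\qquad\varphi_{ic}(x)=\rho_i^{-\sigma'}\sum_B\psi_B(x)Q_i^\nu(B;x).$$
Condition (6) follows from Lemma 6(b) and the bound on $c_{i\alpha}$. Each vector $b_i$ takes boundedly many values.

The term $\varphi_i(x)^T(b_i(x)-b_i(y))$ equals the $i$-th term of $R_\nu$ when $\Delta\le\rho_i$, and it is always $O(\rho_i^{\sigma'})$. Lemma 4 thus gives a kernel $C_\nu$, of dimension at most $\kappa/(2N)$, with
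$$R_\nu-C_\nu=O(\Delta^{\sigma'}).$$

The sum $\sum_\nu R_\nu$ equals (16), which is $O(\Delta^r)$. Hence $\sum_\nu C_\nu=O(\Delta^{\sigma'})$ as well. The kernels $R_\nu-C_\nu$, together with the single kernel $\sum_\nu C_\nu$, give the decomposition. //

**Theorem 1:** Let $r>\max(2,sd/k)$ be a non-integer. There is $\varepsilon_0>0$ such that, whenever $g$ has norm at most $\varepsilon_0$ in $C^r([0,1]^d)$,
$$\tfrac12\|x-y\|^2+g(x)-g(y)-\nabla g(y)^T(x-y)$$
is a sum of elementary kernels on $X\times X$. The number $\varepsilon_0$, and bounds on the number of terms and on the lengths and suprema of their factors, depend only on $d,k,r,s$.

**Proof:** First let $g$ lie in the unit ball, and put
$$B_g=g(x)-g(y)-\nabla g(y)^T(x-y).$$
Choose $\sigma$ between $\max(2,sd/k)$ and $r$. Then choose $\kappa>1/\sigma$ and $\kappa'>0$ with $d\kappa+\kappa'<k/s$.

With $F$ from Lemma 5, put $\Phi=\sum_lF(x_l,y_l)$. This kernel has dimension at most $d\kappa$, and $\Phi\ge\Delta^\sigma$ near the diagonal. By Lemmas 5 and 3, $-\Phi\in\mathcal G$.

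Apply Lemma 7 with an exponent between $\sigma$ and $r$. It gives $g(x)-T_yg(x)=\sum_jG_j$, where each $G_j$ has dimension at most $\kappa'$ and $G_j+\Phi\ge0$ near the diagonal. By Lemma 3(b), $G_j+\Phi\in\mathcal G$. Hence $G_j\in\mathcal G$.

The terms of $T_yg(x)$ of degree at least two in $x-y$ lie in $\mathcal G$ by Lemma 3(a). So $B_g+C\|x-y\|^2$ is a sum of elementary kernels, with $C$ and all bounds independent of $g$. Take $\varepsilon_0=1/(2C)$ and rescale. //

## 4. The Number of Indices in Separably-infinite Programs

We now assemble the local factorizations. Distant parts of the boundary share the same variables, which keeps the number of variables independent of the body.

**Theorem 2:** Let $d,k,s$ be positive integers and $r>\max(2,sd/k)$. Every $C^r_+$ body $K\subset R^{d+1}$ has an expansion of type $(k,s)$. The number of added variables is bounded in terms of $d,k,r,s$ alone.

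**Proof:** Lowering $r$ slightly, we may assume it is not an integer. Measure distance on $\partial K$ in the Riemannian metric given by the second fundamental form. Uniformly as the distance tends to zero,
$$e(x,y)=\big(\tfrac12+o(1)\big)\operatorname{dist}(x,y)^2. \tag{18}$$
Below, $h$ is small depending on $K$, while $m_0$, $C_0$ and $L$ do not depend on $K$.

*Local factorizations.* Take a maximal $h$-separated set $\{y_j\}$ in $\partial K$. Partition $\partial K$ into sets $Y_j$ lying within distance $h$ of $y_j$.

Near $y_j$, write $\partial K$ as the graph of a convex function $f_j$ over the tangent plane, in linear coordinates with $\nabla^2f_j(0)=I$. Let $X_j$ be the part of the graph over $[-2h,2h)^d$. It contains the ball of radius $3h/2$ about $y_j$ and lies in the ball of radius $3\sqrt d\,h$. For $x,y\in X_j$ with coordinates $\xi,\eta$,
$$e(x,y)=\nu(y)^T\nu(y_j)\,\big[f_j(\xi)-f_j(\eta)-\nabla f_j(\eta)^T(\xi-\eta)\big].$$

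Since $r>2$, the functions $(4h)^{-2}f_j(4h\xi)-\frac12\|\xi\|^2$ tend to zero in $C^r([-\frac12,\frac12]^d)$, uniformly in $j$. Theorem 1 gives, on $X_j\times Y_j$,
$$e(x,y)=\sum_{i=1}^{m_0}w_{ij}(y)\lambda_{ij}(x)^T\Gamma_{ij}(t_{ij}(y)).$$
After padding and rescaling, the terms are elementary, the vectors have length $m_0$, and
$$0\le w_{ij}\le1,\qquad\|\Gamma_{ij}\|\le1\ \text{ on }[0,1]^k,\qquad\|\lambda_{ij}\|\le C_0h^2.$$

*Sharing variables.* Put $\vartheta=1/(8m_0)$, and choose $L\ge40\sqrt d$ with $\vartheta L^2\ge3C_0$. Color the $y_j$ so that points of one color are more than $Lh$ apart. For small $h$, comparison of volumes bounds the number of colors needed in terms of $L$ and $d$.

For $j\ne j'$ of one color, $x\in X_j$ and $y\in Y_{j'}$, we have for small $h$
$$e(y_j,y_{j'})\ge L^2h^2/3,\qquad e(x,y)\ge\tfrac12e(y_j,y_{j'}). \tag{19}$$
For pairs within a small fixed distance this follows from (18). For the other pairs it follows from the positivity and uniform continuity of $e$.

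Fix a color, and let $j$ run over its indices. Put $\lambda_i(x)=(\lambda_{ij}(x),\vartheta y_j,\vartheta)$ on $X_j$, and $\lambda_i(x)=0$ off these disjoint sets. Put
$$\tilde\Gamma_{ij}(t)=\big(\Gamma_{ij}(t),\,-\nu(y_j),\,\nu(y_j)^Ty_j\big).$$
For $x\in X_j$,
$$\lambda_i(x)^T\tilde\Gamma_{ij'}(t)=\lambda_{ij}(x)^T\Gamma_{ij'}(t)+\vartheta\,e(y_j,y_{j'}).$$
This is the old value if $j'=j$. Otherwise it lies between $0$ and $2\vartheta e(y_j,y_{j'})$.

Join the $\tilde\Gamma_{ij}$ over $j$. For $y\in Y_j$ use the weight $w_{ij}(y)$ and the point $\tilde\Gamma_{ij}(t_{ij}(y))$. This gives $m_0$ elementary kernels on $\partial K\times\bigcup_jY_j$.

*The remainder.* Subtract these kernels from $e$. The result is a kernel $a(x)^Tb(y)$ whose length $m_1$ is independent of $K$. For $y\in Y_j$ it vanishes when $x\in X_j$. It is bounded below by a positive number when $x\notin X_j$. On the other patches of this color that follows from (19). Off all of them the remainder equals $e$, and $\operatorname{dist}(x,y)\ge h/2$.

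Take a fine cubical grid in the linear span of $b(Y_j)$. Let $V_j$ be the finite set of vertices of the cubes that meet $b(Y_j)$. For $v\in V_j$, the function $a(x)^Tv$ is zero on $X_j$ and positive elsewhere.

By Carathéodory's theorem, each $b(y)$ is a convex combination of $m_1+1$ points of $\bigcup_jV_j$. Joining all these points into one map writes the remainder as a sum of $m_1+1$ elementary kernels.

Extend the weights by zero and add over the colors. Lemma 1 completes the proof. //

For the converse, identify a body containing the origin in its interior with its radial function. The $C^r_+$ bodies of this kind form a non-empty open set $U$ in the Banach space of $C^r$ functions on the unit sphere.

**Theorem 3:** Let $2<r<sd/k$. The bodies in $U$ that have an expansion of type $(k,s)$, with any finite number of added variables, form a set of first category. In particular, some $C^r_+$ body has no such expansion.

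**Proof:** Let $U_N$ consist of the bodies in $U$ having an expansion with

- at most $N$ variables,
- coefficients of $C^s$ norm at most $N$ on $[0,1]^k$,
- solutions of norm at most $N$, and
- a point at which every slack is at least $1/N$.

Every body in $U$ with an expansion lies in some $U_N$.

Suppose two such systems have the same number of variables and coefficients within $h$ of each other. A solution of one violates the other by $O(h)$. Moving it a fraction $O(h)$ toward the strictly feasible point of the other system removes the violation. So the two projections are within Hausdorff distance $O(h)$.

A ball of $C^s([0,1]^k)$ is covered by $\exp O(h^{-k/s})$ balls of radius $h$ in the uniform norm [8]. Hence $U_N$ is covered by $\exp O(h^{-k/s})$ sets of Hausdorff diameter $O(h)$.

Suppose $U_N$ were dense in a small ball of $U$. The bodies of that ball lie between two fixed spheres about the origin. The uniform distance of their radial functions is therefore at most a constant times their Hausdorff distance.

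The ball contains $\exp(ch^{-d/r})$ functions that are pairwise $h$ apart, for some $c>0$ and all small $h$. They are obtained by adding to its center any selection of disjoint bumps of height $h$ and width a large multiple of $h^{1/r}$. Since $d/r>k/s$, this contradicts the covering bound. So each $U_N$ is nowhere dense, and Baire's theorem applies. //

**Remark 2:** If $r>2$ and $sd/r$ is not an integer, the least $k$ that serves for all $C^r_+$ bodies in $R^{d+1}$ is exactly $\lceil sd/r\rceil$. If $sd/r$ is an integer, it is $sd/r$ or $sd/r+1$.

**Corollary 1:** Suppose that in Programs P and D both moment cones are closed, and $K_S\subset R^n$ and $K_Q\subset R^m$ are $C^r_+$ bodies, with $n,m\ge2$. Let
$$r>\max\{2,\ s(n-1)/k,\ s(m-1)/l\}.$$
Then (1) and (2) can be replaced by regular systems of types $(k,s)$ and $(l,s)$ in more variables, chosen independently of $A,b,c$. When $A,b,c$ are padded with zeros, the new programs have the same values and the same optimal $x$ and $y$ as the old ones.

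**Proof:** If the moment cone is closed and $K_S$ is non-empty and bounded, then $(g,-h)$ lies in that cone exactly when $g^Tx\ge h$ on $K_S$ [3, Lemma 2]. The same holds for $K_Q$. Optimizing first over $\eta$ and $\lambda$ therefore turns P and D into
$$\min_{x\in K_S}\max_{y\in K_Q}\ \big[c^Tx+y^T(Ax-b)\big]$$
and the corresponding max-min problem.

Replace $K_S$ and $K_Q$ by the expansions of Theorem 2. Their moment cones are closed, and the padded objective does not involve the added variables. //

The new programs satisfy assumptions (A1)–(A4) of [3], so the duality and optimality conditions given there apply. For $C^\infty_+$ bodies we may take $k=l=1$, and every contact point is then a single real number.

**Corollary 2:** If $r>\max(2,sd)$, every $C^r_+$ body in $R^{d+1}$ is an affine section of the convex hull of a compact $C^s$ curve in a finite-dimensional space.

**Proof:** Place the origin inside $K$. The polar $K^\circ$ is again a $C^r_+$ body, because one half of its squared gauge is the Legendre transform of one half of the squared gauge of $K$. Take an expansion of $K^\circ$ of type $(1,s)$.

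The origin is interior to $K^\circ$, so a strictly feasible point lies over it. Translate $z$ to make this point the origin. The system can then be written $\Gamma(t)^T(x,z)\le1$, with $\Gamma$ of class $C^s$. Its solution set is bounded, so the polar of that set is the convex hull of $\Gamma([0,1])$. The section of this hull by $z=0$ is $K^{\circ\circ}=K$. //

## 5. Conclusion

For positively curved bodies of class $C^r$, $r>2$, the number of indices needed in a regular description with $C^s$ coefficients is governed by the ratio $sd/r$. Sufficient smoothness reduces both index sets of a separably-infinite program over such bodies to intervals, without approximation and without loss of duality or differentiability.

The construction is not offered as a numerical method. It uses many added variables, and we do not claim that the resulting nonlinear optimality system is nonsingular. The borderline $k=sd/r$, coefficients of class $C^\infty$, and bodies without positive curvature are not settled here.

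## References

[1] P. Assouad, "Plongements lipschitziens dans $R^n$," *Bull. Soc. Math. France* 111 (1983), 429–448.

[2] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Math. Oper. Res.* 26 (2001), 193–205.

[3] A. Charnes, P. R. Gribik and K. O. Kortanek, "Separably-infinite Programs," Research Report CCS 334, Center for Cybernetic Studies, The University of Texas at Austin, 1979.

[4] A. Charnes, P. R. Gribik and K. O. Kortanek, "Polyextremal Principles and Separably-infinite Programs," *Z. Oper. Res.* 24 (1980), 211–234.

[5] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of Convex Sets and Cone Factorizations," *Math. Oper. Res.* 38 (2013), 248–264.

[6] J. W. Helton and J. Nie, "Sufficient and Necessary Conditions for Semidefinite Representability of Convex Hulls and Sets," *SIAM J. Optim.* 20 (2009), 759–791.

[7] A. N. Kolmogorov, "On the Representation of Continuous Functions of Many Variables by Superposition of Continuous Functions of One Variable and Addition," *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.

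[8] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-Entropy and $\varepsilon$-Capacity of Sets in Function Spaces," *Uspekhi Mat. Nauk* 14, no. 2 (1959), 3–86.

[9] C. Scheiderer, "Smooth Hyperbolicity Cones Are Second-Order Cone Representable," arXiv:2509.17121, 2025.

[10] A. G. Vitushkin, "On Hilbert's Thirteenth Problem and Related Questions," *Russian Math. Surveys* 59 (2004), 11–25.

[11] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Trans. Amer. Math. Soc.* 36 (1934), 63–89.

[12] H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.* 1 (1935), 514–517.

[13] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.* 43 (1991), 441–466.
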